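# Howard's Policy Iteration Visits at Most $n2^n$ Policies on Deterministic Markov Decision Problems, and Polynomially Many on Reversible Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Howard's Policy Iteration (HPI) solves a Markov Decision Problem (MDP) by repeatedly switching every state to a greedy action. On deterministic MDPs (DMDPs) with $n$ states and $k$ actions, HPI was recently shown to need $2^{\Omega(n)}$ iterations. The best known upper bound is roughly $(k/e)^n$, which is $n^{\Theta(n)}$ on dense instances. We show that HPI visits at most $n2^n$ policies, for any number of actions, any rewards and any discount factor. Its worst-case complexity on DMDPs is therefore $2^{\Theta(n)}$, uniformly in $k$. We also obtain a $2^{O(n)}$ bound for stochastic MDPs and turn-based games whose transition probabilities have fixed bit-size. Finally, we prove that HPI is *strongly polynomial* on DMDPs that are reversible (such as grid worlds) or supermodular (such as optimal growth models), even if one state is exempt from the condition.

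## 1 Introduction

A Markov Decision Problem (MDP) $(S,A,T,R,\gamma)$ describes an agent moving among a set $S$ of $n\ge 2$ states (Puterman 1994). At state $s$ the agent picks one of $k\ge2$ actions $a\in A$, collects the reward $R(s,a)\in\mathbb R$, and moves to $s'$ with probability $T(s,a,s')$. The MDP is *deterministic* (a DMDP) if each action leads to a single next state.

A *policy* $\pi:S\to A$ fixes an action at every state. Under **discounted reward**, its value at $s$ is
$$V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tR(s^t,\pi(s^t))\ \Big|\ s^0=s\Big],$$
where $\gamma\in(0,1)$. Under **average reward**, one uses the long-run reward per step instead. The task is to find a policy that is optimal at all states.

Policy Iteration (PI) reaches such a policy through a sequence of improving ones. Its original and most widely used form is Howard's PI (HPI), in which all states switch to greedy actions at once (Howard 1960). HPI is fast in practice, but its analysis has been difficult even on DMDPs. Mukherjee and Kalyanakrishnan (2025) proved a subexponential bound for DMDPs whose rewards have few bits. For unrestricted rewards, Zhong and Ye (2026) then showed that HPI can take $2^{\Omega(n)}$ iterations. They also gave a superpolynomial lower bound for rewards of constant bit-size.

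These results leave two questions.

1. *How slow can HPI be on a DMDP?* The best upper bound in terms of $n$ and $k$ is roughly $\mathrm{poly}(n,k)\,(k/e)^n$ for large $k$ (Goenka et al. 2025). When the agent may move between any two states, this is about $n!$, far above the lower bound.
2. *On which natural DMDPs is HPI polynomial for every discount factor?* Small rewards are now known to be insufficient.

We answer the first question up to a constant factor in the exponent. For the second, we prove polynomial bounds on two classes that contain standard models from planning and economics.

### 1.1 Reversible and supermodular DMDPs

The *graph* of a DMDP has an edge $(s,s')$ whenever some action leads from $s$ to $s'$. The edge's reward $r(s,s')$ is the largest reward of such an action. Let $m$ be the number of edges, so that $n\le m\le\min\{nk,n^2\}$. A *cycle* always means a simple directed cycle, possibly a self-loop.

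Call the graph **reversible** if there are functions $f_1,f_2$ on states, and a symmetric function $w$ on pairs of states, with the following property. Whenever an edge $(s,s')$ with $s\ne s'$ lies on a cycle, $(s',s)$ is also an edge, and
$$r(s,s')=f_1(s)+f_2(s')+w(s,s').$$
Self-loops, and edges on no cycle, are unrestricted. A deterministic grid world is reversible if it rewards the agent for the cell it leaves and the cell it enters, and charges a direction-independent cost for moving. Walls and absorbing goal states are allowed.

Call the graph **supermodular** if its states can be linearly ordered with the following property. Whenever $s<u$ and $s'<u'$, and both $(s,u')$ and $(u,s')$ are edges, then $(s,s')$ and $(u,u')$ are edges and
$$r(s,s')+r(u,u')\ge r(s,u')+r(u,s').$$
An example is the discretised optimal growth model. Its states are levels of capital, the edge $(s,s')$ exists if $s'<F(s)$, and $r(s,s')=\psi(F(s)-s')$, with $F$ increasing and $\psi$ concave.

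We also allow one *exempt* state, by asking only that the graph have the property after that state is deleted. This covers tasks in which success or failure sends the agent back to a start state.

### 1.2 Upper bounds and proof sketches

Our starting point is an exchange argument. If two policies send the same total probability into each state, then the difference between their summed Q-values does not depend on the value function. We show that, as a result, HPI never moves to both of them. This already gives a single-exponential bound, which extends to stochastic transitions and to two-player games (defined in Section 2.3).

**Proposition 1.1.** *Consider a discounted MDP or turn-based game with $n$ states, of which the maximiser controls $n_1$. Suppose all transition probabilities are multiples of $1/D$, for an integer $D\ge1$. Then the number of iterations of HPI is at most*
$$\binom{Dn_1+n-1}{n-1}\le\big(e(D+1)\big)^n .$$

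For deterministic transitions, the binomial coefficient is below $4^n$. Our main result lowers the base to $2$ on DMDPs.

**Theorem 1.2.** *On any DMDP with $n$ states, HPI visits at most $n2^n$ policies under discounted reward, and at most $2n\cdot2^n$ policies under average reward. These bounds hold for every number of actions, all real rewards and every discount factor.*

Together with the lower bounds of Zhong and Ye (2026), this shows that the worst-case number of iterations is $2^{\Theta(n)}$, with constants independent of $k$. This holds for all $k\ge2$ under discounted reward, and for all $k\ge4$ under average reward.

The proof counts the cycles that HPI creates. A new cycle appears at least once in every $n$ iterations. By the exchange argument, each such cycle is already the most rewarding tour of its own states. Since values only rise, no set of states can carry a new cycle twice.

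**Theorem 1.3.** *On a discounted DMDP whose graph is reversible or supermodular, HPI takes $O(m^2n^4\log n)$ iterations. If the graph has either property after one state is deleted, HPI takes $O(m^2n^5\log n)$ iterations. Both bounds are independent of the rewards and the discount factor.*

These graphs can have exponentially many cycles. However, each cycle is dominated by one of length at most two on its own states. Creating the long cycle closes a $1/n$ fraction of the gap to the short one, and we show that this can happen only polynomially often. Cycles through the exempt state need a separate argument. The outcome is a general bound in terms of dominating families of cycles (Theorem 5.4), of which Theorem 1.3 is a special case.

Section 2 gives the background and Section 3 surveys related work. Sections 4 and 5 contain the proofs for discounted reward. Average reward is treated in Appendix A.

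## 2 Background

### 2.1 Howard's PI

For $V:S\to\mathbb R$, define
$$Q_V(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V(s'),$$
$$(B_\pi V)(s)=Q_V(s,\pi(s)),\qquad (BV)(s)=\max_aQ_V(s,a).$$
Inequalities between functions are pointwise. Both operators are monotone contractions, and $V^\pi$ is the fixed point of $B_\pi$. Iterating $B_\pi$ shows that
$$B_\pi V\ge V\quad\Longrightarrow\quad V^\pi\ge B_\pi V. \tag{1}$$

> **HPI starting from $\pi_0$.** For $t=0,1,\dots$:
> 1. Compute $V_t=V^{\pi_t}$.
> 2. For each $s$, choose $\pi_{t+1}(s)$ to maximise $Q_{V_t}(s,\cdot)$. Keep $\pi_t(s)$ if it is a maximiser, and otherwise break ties arbitrarily.
> 3. Stop if no state has switched.

We denote the policies visited by $\pi_0,\dots,\pi_L$. *Iteration $t$* is the one that produces $\pi_t$, so there are $L$ iterations. Write
$$\delta_t=BV_t-V_t,\qquad \Delta_t=V_{t+1}-V_t .$$
State $s$ switches in iteration $t+1$ exactly when $\delta_t(s)>0$. By (1), for $t<L$,
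$$V_{t+1}\ge BV_t\ge V_t\qquad\text{and}\qquad V_{t+1}\neq V_t. \tag{2}$$
In particular, $\Delta_t\ge\delta_t\ge0$.

### 2.2 DMDPs

A greedy action leading from $s$ to $s'$ has reward $r(s,s')$. Hence, for $t\ge1$, we may regard $\pi_t$ as a choice of one outgoing edge at each state. The cycles formed by these edges are disjoint. After following $\pi_t$ for $n-1$ steps from any state, the agent is on one of them.

For a cycle $C$, let $S(C)$ be its set of states and $r(C)$ its total reward. For $s\in S(C)$, let $V^C(s)$ be the value of going around $C$ forever. If $C$ has length $c$, and $e_{s,0},\dots,e_{s,c-1}$ are its edges in order from $s$, then
$$V^C(s)=\sum_{j=0}^{c-1}\frac{\gamma^j\,r(e_{s,j})}{1-\gamma^c},\qquad\text{and so}\qquad \sum_{s\in S(C)}V^C(s)=\frac{r(C)}{1-\gamma}. \tag{3}$$
If $C$ is a cycle of $\pi_t$, then $V_t=V^C$ on $S(C)$.

Suppose $\pi_{t+1}$ moves from $s$ to $s'$. Then $V_{t+1}(s)=r(s,s')+\gamma V_{t+1}(s')$ and $V_t(s)+\delta_t(s)=r(s,s')+\gamma V_t(s')$. Subtracting gives
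$$\Delta_t(s)=\delta_t(s)+\gamma\Delta_t(s'). \tag{4}$$
If $s$ lies on a cycle of $\pi_{t+1}$ of length $c$, then applying (4) around the cycle gives $\Delta_t(s)\ge\delta_t(s)+\gamma^c\Delta_t(s)$. Since $1-\gamma^c\le n(1-\gamma)$,
$$\delta_t(s)\le n(1-\gamma)\Delta_t(s)\qquad\text{for all $s$ on cycles of }\pi_{t+1}. \tag{5}$$

### 2.3 Turn-based games

In a turn-based game, a maximiser acts at a set $S_1$ of $n_1$ states and a minimiser acts at the others. A policy $\pi$ is defined on $S_1$ only. At the other states we set $(B_\pi V)(s)=\min_aQ_V(s,a)$. The fixed point $V^\pi$ of $B_\pi$ is then the value of $\pi$ against a best response.

HPI, also called strategy iteration in this setting, applies step 2 at the states of $S_1$. Implication (1) still holds, and hence so does $V_{t+1}\ge V_t$. An MDP is the case $S_1=S$.

## 3 Related Work

For general MDPs, the best bound on HPI in terms of $n$ and $k$ is $O(k^n/n)$ (Mansour and Singh 1999). Exponential lower bounds were proved by Friedmann (2011) for deterministic games and by Fearnley (2010) for MDPs. Bounds polynomial in $n$, $k$ and $1/(1-\gamma)$ are due to Ye (2011), Hansen, Miltersen and Zwick (2013), and Scherrer (2016).

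On DMDPs, Post and Ye (2015) showed that the Simplex method, which switches only the state with the largest advantage, is strongly polynomial. A recent preprint gives a strongly polynomial modification of multi-switch PI (*Cycle Gating* 2026). For HPI itself, Goenka et al. (2025) obtain their bound by counting the paths and cycles of the graph. For very small $k$ their bounds remain better than ours; for $k=2$ their base is the golden ratio. However, their base grows linearly with $k$. We count only the *state sets* of cycles, which removes this dependence.

For rewards of bit-size $b$, Mukherjee and Kalyanakrishnan (2025) prove a bound of $nk\exp(O(\sqrt{nb}\log\frac nb+b))$. Asadi et al. (2024) prove a related bound for deterministic games. Mukherjee and Kalyanakrishnan ask whether the dependence on $b$ can be reduced, and suggest studying classes between DMDPs and MDPs. Theorem 1.2 does not depend on $b$, and Proposition 1.1 covers one such class.

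The lower bounds of Zhong and Ye (2026) are $\exp(\Omega(n))$ with two actions per state under discounted reward, and with four under average reward. For discounted DMDPs with rewards of constant bit-size, they obtain $\exp(\Omega((n/\log n)^{1/4}))$. On the positive side, Madani (2002) analysed PI as Newton's method when all cycles pass through a single state. DMDPs of that kind are covered by Theorem 1.3, since an acyclic graph is reversible.

For deterministic discounted games, Kozachinskiy (2021) gave the first deterministic algorithm using $2^{o(n\log n)}$ arithmetic operations regardless of the discount factor. His bound is $\mathrm{poly}(n)(2+\sqrt2)^n$. Proposition 1.1 shows that classical strategy iteration already does better. By symmetry, we may let the player with fewer states be the maximiser. The number of iterations is then at most
$$\binom{n+n_1}{n_1}\le3^{n_1}(3/2)^n<2.6^n,$$
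and each best response is a DMDP, solvable in strongly polynomial time. In the bit model, a recent preprint gives a quasipolynomial algorithm for turn-based stochastic mean-payoff games (OpenAI 2026). Our concern is the classical algorithm, and bounds that hold for arbitrary real rewards.

Several of our tools are borrowed:

- The exchange argument is the familiar fact that an assignment supported by prices is optimal. For $D=1$, the count in Proposition 1.1 is the known count of regions in a tropical hyperplane arrangement (see Develin and Sturmfels 2004). To our knowledge, neither has been used to bound HPI.
- Lemma 4.1 is a Bellman–Ford argument. Dasdan, Irani and Gupta (1999) likewise bound Howard's algorithm by the number of cycles.
- Inequality (5) reflects the observation of Post and Ye (2015) that advantages on a cycle are amplified by roughly $1/(1-\gamma)$.
- Lemma 5.1 is due to Goemans (see Radzik 1992).

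## 4 Single-exponential Upper Bounds for Discounted Reward

We first show that HPI creates cycles regularly (Section 4.1), and then that each is the best cycle on its states (Section 4.2). Section 4.3 combines these facts. Section 4.4 treats stochastic MDPs and games.

### 4.1 Births of cycles

A cycle $C$ of $\pi_t$, where $t\ge1$, is *born* in iteration $t$ if one of its states switches in that iteration. In that case (4) gives
$$V_t(s)>V_{t-1}(s)\qquad\text{for all }s\in S(C). \tag{6}$$
If $C$ is not born in iteration $t$, then $\pi_{t-1}$ takes the same actions on $S(C)$, and so $V_t=V_{t-1}$ there.

**Lemma 4.1.** *Any $n$ consecutive iterations include a birth.*

*Proof.* Suppose that iterations $t+1,\dots,t+n$ include none, and let $\pi=\pi_{t+n}$. Then $V_{t+n}=V_t$ on all cycles of $\pi$. Every state reaches one of these cycles in $n-1$ steps under $\pi$. Hence
$$V_{t+n}=B_\pi^{\,n-1}V_{t+n}=B_\pi^{\,n-1}V_t\le B^{\,n-1}V_t\le V_{t+n-1},$$
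where the last step uses (2) repeatedly. But (2) also says that $V_{t+n}$ exceeds $V_{t+n-1}$ at some state, a contradiction. ∎

### 4.2 Greedy cycles are optimal tours

**Lemma 4.2.** *Let $C$ be a cycle of $\pi_t$, where $t\ge1$. Every cycle $C'$ of the graph with $S(C')=S(C)$ satisfies $r(C')\le r(C)$.*

*Proof.* Let $U=S(C)$. For $s\in U$, let $C(s)$ and $C'(s)$ be its successors on the two cycles. Since $\pi_t$ is greedy for $V_{t-1}$ at every state,
$$r(s,C'(s))+\gamma V_{t-1}(C'(s))\le r(s,C(s))+\gamma V_{t-1}(C(s)).$$
Sum over $s\in U$. Both successor maps are permutations of $U$, so the terms involving $V_{t-1}$ cancel. ∎

The proof needs all states to be greedy for the *same* value function. It therefore does not apply to variants of PI that switch only some of the improvable states.

### 4.3 Proof of Theorem 1.2

Suppose that two births, of $C$ in iteration $i$ and of $C'$ in iteration $j$, have the same state set $U$. The cycles of a policy are disjoint, so we may assume $i<j$. By (3), (6) and (2),
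$$\frac{r(C')}{1-\gamma}=\sum_{s\in U}V_j(s)>\sum_{s\in U}V_{j-1}(s)\ge\sum_{s\in U}V_i(s)=\frac{r(C)}{1-\gamma}.$$
This contradicts Lemma 4.2. Hence there are at most $2^n-1$ births.

Lemma 4.1 now gives $\l\lfloor L/n\rfloor\le2^n-1$, and so $L+1\le n2^n$. The bound for average reward is proved in Appendix A. ∎

### 4.4 Proof of Proposition 1.1

Define the *inflow* of a policy $\pi$ by $y^\pi(s')=\sum_{s\in S_1}T(s,\pi(s),s')$. For every $V$,
$$\sum_{s\in S_1}Q_V(s,\pi(s))=\sum_{s\in S_1}R(s,\pi(s))+\gamma\sum_{s'\in S}y^\pi(s')V(s'). \tag{7}$$

We claim that $\pi_1,\dots,\pi_L$ have distinct inflows. Suppose that $\pi_i$ and $\pi_j$ have the same inflow, where $1\le i<j\le L$. By (7), the sum
$$\sum_{s\in S_1}\big(Q_V(s,\pi_i(s))-Q_V(s,\pi_j(s))\big)$$
does not depend on $V$. At $V=V_{i-1}$ all its terms are nonnegative, and at $V=V_{j-1}$ all are nonpositive. So at $V=V_{j-1}$ every term is zero, which means that
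$$B_{\pi_i}V_{j-1}=B_{\pi_j}V_{j-1}\ge V_{j-1}.$$
The inequality is strict at any state that switches in iteration $j$. By (1), $V_i\ge B_{\pi_i}V_{j-1}$, so $V_i$ exceeds $V_{j-1}$ at such a state. Since $i\le j-1$, this contradicts the monotonicity of the values, and the claim follows.

Each vector $Dy^\pi$ has $n$ nonnegative integer entries with sum $Dn_1$. The number of such vectors is
$$\binom{Dn_1+n-1}{n-1}\le\binom{(D+1)n}{n}\le\big(e(D+1)\big)^n. \qquad ∎$$

## 5 Strongly Polynomial Upper Bounds for Discounted Reward

We return to DMDPs. Say that a cycle $K$ **dominates** a cycle $C$ if
$$S(K)\subseteq S(C)\qquad\text{and}\qquad\sum_{s\in S(K)}V^K(s)\ \ge\sum_{s\in S(K)}V^C(s).$$
Section 5.1 gives a lemma on geometrically decreasing sequences. We use it to bound the births dominated by a fixed cycle (Section 5.2), and to handle cycles through a fixed state (Section 5.3). Section 5.4 completes the proof of Theorem 1.3.

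### 5.1 Geometrically decreasing sums

Call a number a *signed sum* of $x_1,\dots,x_p$ if it equals $\langle y,x\rangle$ for some $y\in\{-1,0,1\}^p$.

**Lemma 5.1** (Goemans; see Radzik 1992). *Fix $x\in\mathbb R^p$ with $p\ge2$, and $0<\eta<1$. Let $a_1,\dots,a_q$ be positive signed sums of $x_1,\dots,x_p$ with $a_{i+1}\le(1-\eta)a_i$. Then $q=O(\eta^{-1}p\log p)$.*

*Proof.* By keeping every $\lceil1/\eta\rceil$-th term, it suffices to treat $\eta=1/2$. Write $a_i=\langle y_i,x\rangle$. After changing signs and scaling, we may assume that $x$ lies in the polyhedron
$$\{z\ge0:\ \langle y_q,z\rangle\ge1,\ \ \langle y_i-2y_{i+1},z\rangle\ge0\text{ for }i<q\}.$$
This polyhedron is nonempty and contains no line, so it has a vertex $z$. Its constraints have integer coefficients of magnitude at most $3$. By Cramer's rule, each coordinate of $z$ is at most $3^pp!$. Therefore $2^{q-1}\le\langle y_1,z\rangle\le p\,3^pp!$. ∎

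We will apply the lemma to the list
$$X=\Big(\frac{\gamma^j\,r(e)}{1-\gamma^c}\ :\ e\text{ an edge},\ 0\le j<c\le n\Big),$$
extended by one further number. Then $p\le mn^2+1$, and $p\log p=O(mn^2\log n)$ for any rewards and discount factor.

### 5.2 Births dominated by a fixed cycle

**Lemma 5.2.** *For any cycle $K$, there are $O(mn^3\log n)$ births of cycles dominated by $K$.*

*Proof.* Define the gap
$$G_t=\sum_{s\in S(K)}\big(V^K(s)-V_t(s)\big),$$
which is nonincreasing in $t$. By (3),
$$(1-\gamma)G_t=\sum_{(s,s')\in K}\big(r(s,s')+\gamma V_t(s')-V_t(s)\big)\le\sum_{s\in S(K)}\delta_t(s).$$

Suppose a cycle $C$ dominated by $K$ is born in iteration $t+1$. Every state of $K$ lies on $C$, so (5) gives
$$G_t\le n\sum_{s\in S(K)}\Delta_t(s)=n(G_t-G_{t+1}).$$
Since $V_{t+1}=V^C$ on $S(K)$, domination gives $G_{t+1}\ge0$. Thus
$$0\le G_{t+1}\le(1-1/n)\,G_t .$$

Each iteration contains at most one such birth, because the cycles of a policy are disjoint. By (6), each such birth has $G_t>G_{t+1}\ge 0$. Hence $G_{t+1}$ is positive for all of them except possibly the last.

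Finally, if $C$ has length $c$, then (3) gives
$$G_{t+1}=\frac{r(K)}{1-\gamma}-\sum_{s\in S(K)}\sum_{j=0}^{c-1}\frac{\gamma^j\,r(e_{s,j})}{1-\gamma^c},$$
where the $e_{s,j}$ are edges of $C$. For fixed $j$, distinct states $s$ give distinct edges $e_{s,j}$. So $G_{t+1}$ is a signed sum of $r(K)/(1-\gamma)$ and the entries of $X$. Apply Lemma 5.1 with $\eta=1/n$. ∎

### 5.3 Cycles through a fixed state

Fix a state $s^\circ$. Divide the run into consecutive *windows* of $n(n+2)$ iterations, ignoring a final incomplete window. Call a window *quiet* if every cycle born in it contains $s^\circ$.

**Lemma 5.3.** *There are $O(mn^4\log n)$ quiet windows.*

*Proof.* If no cycle contains $s^\circ$, then by Lemma 4.1 no window is quiet. Otherwise, let $K$ be a cycle through $s^\circ$ that maximises $V^K(s^\circ)$. Write $v=V^K(s^\circ)$ and $x_t=V_t(s^\circ)$. We show that each quiet window shrinks $v-x_t$ by a definite factor.

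*Step 1: a stretch in which the same states lead to $s^\circ$.* Consider a quiet window whose first iteration is $t_0+1$, and set $t_1=t_0+n-1$. Let $Z_t$ be the set of states from which $\pi_t$ leads to a cycle avoiding $s^\circ$.

Let $t\ge t_1$ lie in the window, and let $s\in Z_t$. The cycle reached from $s$ was not born in the window, so $V_t=V_{t_0}$ on that cycle. As in Lemma 4.1,
$$V_t(s)=(B_{\pi_t}^{\,n-1}V_{t_0})(s)\le V_{t_1}(s).$$
Hence $\Delta_i(s)=\delta_i(s)=0$ for $t_1\le i<t$, and $s$ has not switched since time $t_1$. The same holds at every state that $\pi_t$ visits from $s$, since these also belong to $Z_t$. Therefore $s\in Z_i$ for $t_1\le i\le t$.

It follows that the $n+2$ sets $Z_{t_1},Z_{t_1+n},\dots,Z_{t_1+n(n+1)}$ form a decreasing chain, so two consecutive ones coincide. We obtain a time $u$ and a set $Z$ such that
$$Z_t=Z\ \text{ for }u\le t\le u+n,\qquad \delta_t=0\text{ on }Z\ \text{ for }u\le t<u+n .$$

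By Lemma 4.1, a cycle is born in one of the iterations $u+1,\dots,u+n$, and it contains $s^\circ$. So $s^\circ\notin Z$, and by (6),
$$I:=x_{u+n}-x_u>0.$$
Since $s^\circ\notin Z$, the state $s^\circ$ lies on a cycle of $\pi_t$ throughout $u\le t\le u+n$. In particular, $x_t\le v$ at these times.

*Step 2: propagation along $K$.* Write $K$ as $s_c\to s_{c-1}\to\dots\to s_0$, where $s_c=s_0=s^\circ$. Define
$$E_t(j)=V^K(s_j)-V_t(s_j)-\gamma^j(v-x_t),\qquad 0\le j\le c.$$
Then $E_t(0)=0$ and $E_t(c)=(1-\gamma^c)(v-x_t)$. For $j\ge1$,
$$E_t(j)-\gamma E_t(j-1)=r(s_j,s_{j-1})+\gamma V_t(s_{j-1})-V_t(s_j)\le\delta_t(s_j). \tag{8}$$
Let $\varepsilon=n(1-\gamma)I$. We claim that
$$E_t(j)\le j\varepsilon\qquad\text{for }0\le j<c\text{ and }u+j\le t<u+n. \tag{9}$$
This is clear for $j=0$. For $j\ge1$, we use induction on $j$.

*Case 1: $s_j\in Z$.* Here $\delta_t(s_j)=0$, so (9) follows directly from (8).

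*Case 2: $s_j\notin Z$.* Here $s_j\neq s^\circ$, and $\pi_t$ leads from $s_j$ to $s^\circ$ in at most $n$ steps. By (4),
$$\Delta_{t-1}(s_j)\ge\delta_{t-1}(s_j)+\gamma^n\Delta_{t-1}(s^\circ).$$
Using (8) at time $t-1$, together with $0\le\Delta_{t-1}(s^\circ)\le I$, we get
$$\begin{aligned}E_t(j)&=E_{t-1}(j)-\Delta_{t-1}(s_j)+\gamma^j\Delta_{t-1}(s^\circ)\\&\le\gamma E_{t-1}(j-1)+(1-\gamma^n)\Delta_{t-1}(s^\circ)\\&\le(j-1)\varepsilon+\varepsilon .\end{aligned}$$
This proves (9).

*Step 3: progress at $s^\circ$.* Take $t=u+n-1$. Since $s^\circ$ lies on a cycle of $\pi_{u+n}$, inequality (5) gives $\delta_t(s^\circ)\le\varepsilon$. By (8) and (9),
$$(1-\gamma)(v-x_{u+n})\le E_t(c)\le\varepsilon+(c-1)\varepsilon\le n^2(1-\gamma)I.$$
Substituting $I=(v-x_u)-(v-x_{u+n})$ yields
$$0\le v-x_{u+n}\le\Big(1-\frac1{n^2+1}\Big)(v-x_u).$$

The sequence $v-x_t$ is nonincreasing over the whole run. Hence the numbers $v-x_{u+n}$ from successive quiet windows decrease at least by this factor. All except possibly the last are positive, because every quiet window has $v-x_u\ge I>0$. By (3), each is a signed sum of $v$ and the entries of $X$. Apply Lemma 5.1 with $\eta=1/(n^2+1)$. ∎

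### 5.4 Proof of Theorem 1.3

The two preceding lemmas give a bound for arbitrary DMDPs.

**Theorem 5.4.** *Let $\mathcal K$ be a family of cycles in a discounted DMDP.*

1. *If every cycle is dominated by a member of $\mathcal K$, then HPI takes $O(|\mathcal K|\,mn^4\log n)$ iterations.*
2. *If every cycle avoiding some fixed state $s^\circ$ is dominated by a member of $\mathcal K$, then HPI takes $O((|\mathcal K|+n)\,mn^5\log n)$ iterations.*

*Proof.* In the first case, Lemma 5.2 allows $O(|\mathcal K|mn^3\log n)$ births, and Lemma 4.1 finishes the proof. In the second case, the same quantity bounds the number of windows that are not quiet. Lemma 5.3 bounds the number of quiet ones, and each window has $O(n^2)$ iterations. ∎

To deduce Theorem 1.3, let $\mathcal K$ be the family of cycles of length at most two, so that $|\mathcal K|\le m$. It remains to show that each cycle $C$ of a reversible or supermodular graph is dominated by a member of $\mathcal K$. If there is an exempt state, we apply this to the graph with that state deleted. A self-loop dominates itself, so assume that $C$ has length at least two.

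*Reversible graphs.* We use reward shaping (Ng, Harada and Russell 1999). Set $\phi=(f_1-f_2)/(1+\gamma)$ and
$$\tilde r(s,s')=r(s,s')-\phi(s)+\gamma\phi(s').$$
By telescoping, replacing $r$ with $\tilde r$ subtracts $\phi(s)$ from the value at $s$ of every cycle through $s$. This does not affect domination. Since $f_1-\phi=f_2+\gamma\phi$, each edge of $C$ has the same reward under $\tilde r$ as its reverse.

Let $\rho$ be the largest $\tilde r$-reward on $C$. Let $K$ consist of an edge of $C$ attaining $\rho$, together with its reverse. Under $\tilde r$, the cycle $K$ has value $\rho/(1-\gamma)$ at both its states, while $C$ has value at most $\rho/(1-\gamma)$ everywhere. So $K$ dominates $C$.

*Supermodular graphs.* The successor map of $C$ is a permutation of $S(C)$. If it has an inversion, exchange the successors of the two states involved. By supermodularity, the new permutation still uses edges of the graph, and its total reward is no smaller. The number of inversions drops, so we eventually reach the identity. Therefore each state of $C$ has a self-loop, and by (3),
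$$\sum_{s\in S(C)}\frac{r(s,s)}{1-\gamma}\ge\frac{r(C)}{1-\gamma}=\sum_{s\in S(C)}V^C(s).$$
Hence $r(s,s)/(1-\gamma)\ge V^C(s)$ for some $s\in S(C)$. The self-loop at $s$ dominates $C$. ∎

## 6 Conclusion

HPI chooses all its actions against a single value function, and this sharply limits the policies it can visit. On DMDPs, each set of states carries at most one newly created cycle. This gives the bound $n2^n$ and, with the lower bound of Zhong and Ye (2026), fixes the worst case at $2^{\Theta(n)}$ for any number of actions. A single-exponential bound persists for stochastic MDPs and games whose transition probabilities have fixed bit-size. When polynomially many cycles dominate all the others, as in reversible and supermodular DMDPs, HPI is strongly polynomial.

We have not determined the exact base of the exponential, and we have not tried to optimise the polynomials in Theorem 1.3. It also remains to be seen whether a $2^{O(n)}$ bound holds when each action has its own discount factor, since the cancellation in Lemma 4.2 then fails.

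## A Analysis under Average Reward

### A.1 Preliminaries

The *gain* $g_t(s)$ is the mean reward of the cycle that $\pi_t$ reaches from $s$. The *bias* $h_t$ satisfies
$$h_t(s)=R(s,\pi_t(s))-g_t(s)+h_t(s'),$$
where $s'$ is the successor of $s$ under $\pi_t$. We set the bias to zero at the lowest-indexed state of each cycle.

HPI has two standard forms. In both, a state keeps its current action when that action is among the best.

- In the *lexicographic* form, each state $s$ chooses an action maximising the pair $\big(g_t(s'),\,R(s,a)+h_t(s')\big)$ lexicographically, where $s'$ is the next state under $a$.
- In the *two-stage* form, if some states have a successor of higher gain, then exactly those states switch, each to a successor of highest gain. Otherwise the lexicographic update is used.

The proof below covers both forms. Births are defined as in Section 4.1.

### A.2 Proof of Theorem 1.2 for average reward

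**Gains never decrease.** The function $g_t$ does not decrease along edges of $\pi_{t+1}$. It therefore equals a constant $g$ on any cycle $C$ of $\pi_{t+1}$. Each edge $(s,s')$ of $C$ then satisfies
$$r(s,s')+h_t(s')\ge g+h_t(s),$$
with strict inequality if $s$ has switched. Summing over $C$ gives
$$r(C)\ge|S(C)|\,g,\quad\text{with strict inequality if $C$ is born in iteration } t+1. \tag{10}$$
It follows that $g_{t+1}\ge g_t$. Since $\pi_{t+1}$ always picks a successor of highest gain, we also have
$$g_{t+1}(s)\ge g_t(s')\qquad\text{for every edge }(s,s'). \tag{11}$$

**Each set carries at most one birth.** Suppose $C$ is born in iteration $t+1$, and let $U=S(C)$. Some state of $U$ switches to a successor of equal gain, so this iteration uses the lexicographic update. All states of $U$ have the same gain under $\pi_t$. Hence each $s\in U$ maximises $r(s,s')+h_t(s')$ over its edges into $U$. Summing as in Lemma 4.2 shows that $C$ has the largest total reward among cycles with state set $U$.

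From then on, all gains on $U$ are at least $r(C)/|U|$. By (10), a cycle born later on $U$ would have total reward greater than $r(C)$, which is impossible. So there are at most $2^n-1$ births.

**Any $2n-1$ consecutive iterations include a birth.** Suppose that iterations $t+1,\dots,t+2n-1$ include none, and let $u=t+n-1$. All cycles of the policies $\pi_u,\dots,\pi_{u+n}$ are then cycles of $\pi_t$. By (11), $g_u(s)$ is at least the mean reward of every cycle of $\pi_t$ that is reachable from $s$ in the graph. Hence $g_u=g_{u+1}=\dots=g_{u+n}$. Call this function $g$.

By (11) again, no state has a successor of higher $g$-value. So iterations $u+1,\dots,u+n$ all use the lexicographic update. They are greedy for the monotone operator
$$(\hat Bh)(s)=\max\{\,r(s,s')-g(s)+h(s')\ :\ (s,s')\text{ an edge},\ g(s')=g(s)\,\}.$$

For $u\le i<u+n$, the difference $h_{i+1}-h_i$ vanishes on the cycles of $\pi_{i+1}$, because these cycles are unchanged. It also satisfies (4) with $\gamma=1$ and with $\hat Bh_i-h_i\ge0$ in place of $\delta_i$. Therefore
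$$h_{i+1}\ge\hat Bh_i\ge h_i\qquad\text{and}\qquad h_{i+1}\ne h_i.$$
The argument of Lemma 4.1 now gives $h_{u+n}\le\hat B^{\,n-1}h_u\le h_{u+n-1}$, a contradiction.

We conclude that $\lfloor L/(2n-1)\rfloor\le2^n-1$, and so $L+1\le2n\cdot2^n$. ∎
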